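# DIMENSION-FREE COMPUTATION OF EXPERT-REGULARIZED EQUILIBRIA IN ZERO-SUM CONVEX MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two-player zero-sum convex Markov games (cMGs) in which each player pays a KL penalty of strength $\tau$ for departing from a reference policy. The existing guarantee for softmax self-play needs $\widetilde O(\tau^{-3}\epsilon^{-6})$ iterations and $\widetilde O(\tau^{-6}\epsilon^{-13})$ trajectories to find an $\epsilon$-regularized Nash equilibrium. It hides polynomial factors in the numbers of states and actions, and it requires an initial distribution with full support. We give a simultaneous natural policy gradient method whose last iterate is such an equilibrium after $\widetilde O(\tau^{-2}+\tau^{-1}\log^3(1/\epsilon))$ policy evaluations. The bound holds for every initial distribution, is independent of the number of states, and is logarithmic in the smallest reference probability. The method also tolerates inexact evaluation. In the sampling model of the earlier result, a model-based implementation uses $O(1/(\tau\epsilon))$ transitions for $\epsilon\le\tau\le1$, which is optimal in both parameters. With linear features and resets, a model-free implementation has sample complexity independent of the number of states.

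## 1 INTRODUCTION

Anchoring self-play to an expert policy is a standard way to train agents that are strong and also compatible with people (Jacob et al., 2022). Anonymous (2026) analyzed this technique in convex Markov games, whose utilities are nonlinear functions of occupancy measures. Their Theorem 9 shows that alternating softmax policy gradient on a bounded set of logits reaches a regularized equilibrium at a polynomial rate.

That analysis, like the one of Kalogiannis et al. (2025), inverts the map from policies to occupancies. Inversion costs powers of $1/\varrho_{\min}$, where $\varrho_{\min}\le1/|\mathcal S|$ is the smallest initial-state probability. The bounds therefore grow with the state space, and they say nothing about a game with a fixed opening position. In ordinary Markov games, dynamic programming avoids this cost (Cen et al., 2021). In a cMG the effective reward at each state depends on play at all states, so that argument does not apply.

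We ask: *can a zero-sum cMG be solved in a number of policy evaluations that depends on neither the size of the state space nor its coverage?*

**Scope of the guarantees.** We treat finite games with smooth utilities and full-support references. Our algorithm differs from the Alt-piKL method of Anonymous (2026): it takes natural-gradient steps, and the players share a critic over joint actions. The iteration bound needs no exploration assumption. The sample bounds need either $\varrho_{\min}>0$ or resets.

### 1.1 Contributions

- *Dimension-free global convergence.* With unconstrained logits and equal step sizes, our method reaches an $\epsilon$-regularized equilibrium in $\widetilde O(\tau^{-2}+\tau^{-1}\log^3(1/\epsilon))$ evaluations (Theorem 7). To our knowledge, this is the first rate for zero-sum cMGs that is free of $|\mathcal S|$ and of distribution-mismatch coefficients.
- *Optimal dependence of the sample size on $\tau$ and $\epsilon$.* When $\varrho_{\min}>0$, we reduce $\widetilde O(\tau^{-6}\epsilon^{-13})$ trajectories to $O(\tau^{-1}\epsilon^{-1}+\tau^{-2})$ transitions (Theorem 9 and Proposition 10).
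- *Function approximation.* With $d_\varphi$ linear features, $\widetilde O(d_\varphi^3\tau^{-6}\epsilon^{-1})$ rollouts suffice, whatever the number of states (Corollary 11).

**New technical ingredients.** We replace gradient domination by a monotonicity inequality between the *crossed* profiles $(x',y)$ and $(x,y')$. It shows that the equilibrium action values are Lipschitz in the regularization strength, with a dimension-free constant. We follow this path using a critic that reacts immediately to changes in the reward but averages over changes in the policies. The analysis combines two potentials. A statewise potential controls every state, including unvisited ones. A second potential, weighted by the equilibrium occupancy, controls the reward. No step divides by an occupancy.

| Reference | Setting | Target | Iterations | Polynomial in $\lvert\mathcal S\rvert$, $1/\varrho_{\min}$ |
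|---|---|---|---|---|
| Cen et al. (2021) | Markov game | RNE | $\widetilde O(\tau^{-1})$ | no |
| Kalogiannis et al. (2025) | cMG | NE | $\mathrm{poly}(1/\epsilon)$ | yes |
| Anonymous (2026) | cMG | RNE | $\widetilde O(\tau^{-3}\epsilon^{-6})$ | yes |
| **This paper** | **cMG** | **RNE** | $\widetilde O(\tau^{-2}+\tau^{-1}\log^3\frac1\epsilon)$ | **no** |

Table 1: Iteration bounds. NE is Nash equilibrium and RNE is regularized Nash equilibrium. Our count includes all inner iterations.

### 1.2 Related Work

Gemp et al. (2024) introduced cMGs and approximated their equilibria by annealing an entropy penalty, an idea that goes back to McKelvey & Palfrey (1995). Kalogiannis et al. (2025) proved the first polynomial policy-gradient guarantees for the zero-sum case. Their rates under a two-sided proximal Polyak-Łojasiewicz condition are polylogarithmic in $1/\epsilon$, but the moduli degrade with $\varrho_{\min}$. Barakat et al. (2026) proved existence of equilibria through Brouwer's theorem, and gradient domination with a mismatch coefficient.

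Several components of our method are known. The actor update is that of Cen et al. (2021) and Sokota et al. (2022). Solving an implicit step by fixed-point iteration follows Nemirovski (2004). Averaged critics appear in Wei et al. (2021) and Cen et al. (2022), and linearizing the Shapley operator is due to Pollatschek & Avi-Itzhak (1969). The relation between policy KL and occupancy distance is used by Neu et al. (2017) and Moreno et al. (2023).

For linear utilities, KL regularization is known to yield fast statistical rates. See Zhang et al. (2026) for games and Liu (2026) for the sharp rate in MDPs. Lin et al. (2026) study single-agent concave utilities with linear features.

## 2 PRELIMINARIES

**Notation.** For vectors and arrays, $\|\cdot\|$ is the largest absolute entry. Inequalities between functions of the state hold statewise. Throughout, $c:=10^{-3}$.

### 2.1 Convex Markov Games

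Fix finite sets $\mathcal S,\mathcal A,\mathcal B$, a transition kernel $P$, an arbitrary initial distribution $\varrho$, and a discount $\gamma\in[0,1)$. Put $H:=1/(1-\gamma)$. A profile $z=(x,y)$ consists of stationary policies $x\in\Delta(\mathcal A)^{\mathcal S}$ for the minimizer and $y\in\Delta(\mathcal B)^{\mathcal S}$ for the maximizer. Its occupancies are
$$d^z(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_z(s_t=s),\qquad\lambda^z(s,a,b):=d^z(s)x_s(a)y_s(b).$$
For an array $u$ on $\mathcal S\times\mathcal A\times\mathcal B$ and a function $v$ on $\mathcal S$, write
$$u[z](s):=x_s^\top u_sy_s,\qquad Pv(s,a,b):=\sum_{s'}P(s'|s,a,b)v(s').$$
Let $\mathrm{dist}(z,z'):=\max_s(\|x_s-x'_s\|_1+\|y_s-y'_s\|_1)$.

**Definition 1 (Zero-sum cMG).** The utility is $U(z):=F(\lambda^z)$ for a differentiable function $F$. For each $y$, $F$ is convex on the polytope $\{\lambda^{x,y}\}_x$. For each $x$, it is concave on $\{\lambda^{x,y}\}_y$. The *pseudo-reward* is $r^z:=\nabla F(\lambda^z)$.

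**Assumption 1 (Regularity).** For all profiles $z,z'$,
$$\|r^z\|\le L,\qquad\|r^z-r^{z'}\|\le\ell\|\lambda^z-\lambda^{z'}\|_1.\tag{R1}$$

Markov games have $\ell=0$. A function of the two marginals of $\lambda$ that is $L_F$-Lipschitz and $\ell_F$-smooth in the Euclidean norm, as in Anonymous (2026), satisfies (R1) with $L=2L_F$ and $\ell=2\ell_F$.

*Remark 1.* Convexity is taken with the opponent's *policy* fixed. This is the property used by Anonymous (2026, Lemma 14) and Kalogiannis et al. (2025, Claim 2.3). Convexity with the opponent's *marginal occupancy* fixed would not ensure that an equilibrium exists. For example, let a state $o$ lead to the absorbing state $(a,b)\in\{0,1\}^2$ named by the actions, with $\varrho$ uniform and $\gamma>0$. The function $(\sum_{a,b}(a-b)d(a,b))^2$ is a convex function of the minimizer's marginal alone. Yet it gives $U\propto(x_o(1)-y_o(1))^2$, which has no saddle point.

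### 2.2 Discounted KL Divergence and the Solution Concept

Let $x^{\rm ref},y^{\rm ref}$ be reference policies whose smallest entry is $p_{\min}>0$. Set $\beta:=1+\log(1/p_{\min})$ and
$$h(z)(s):=\mathrm{KL}(x_s\|x_s^{\rm ref})-\mathrm{KL}(y_s\|y_s^{\rm ref}),\qquad U^\tau(z):=U(z)+\tau\langle d^z,h(z)\rangle.$$
Note that $|h(z)|\le\beta$.

**Definition 2 ($\epsilon$-RNE).** A profile $z$ is an $\epsilon$-regularized Nash equilibrium if
$$\mathrm{Gap}_\tau(z):=\max_{y'}U^\tau(x,y')-\min_{x'}U^\tau(x',y)\le\epsilon,$$
where deviations range over the full simplices. For $\tau=0$ it is an $\epsilon$-NE.

We fix $\tau>0$ and use the two condition numbers
$$\kappa:=1+\frac{L+\ell}\tau,\qquad G:=H\Big(1+\frac{H\ell}\tau\Big)\le H^2\kappa.$$
The statewise and averaged divergences between profiles are
$$k(z\|z')(s):=\mathrm{KL}(x_s\|x'_s)+\mathrm{KL}(y_s\|y'_s),\qquad K(z\|z'):=\langle d^z,k(z\|z')\rangle.$$
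The following facts are standard. Appendix A gives short proofs.

**Lemma 1.** *Let $p,q$ be distributions on a finite set.*

(a) *If $Q=r+\gamma PV$, then $\langle r,\lambda^z\rangle=(1-\gamma)\langle\varrho,V\rangle+\langle d^z,Q[z]-V\rangle$ for every $z$.*

(b) *$\|\lambda^z-\lambda^{z'}\|_1\le H\,\mathrm{dist}(z,z')$, and $\mathrm{KL}(d^z\|d^{z'})\le\mathrm{KL}(\lambda^z\|\lambda^{z'})\le HK(z\|z')$.*

(c) *$|\langle p-q,g\rangle|\le2\sqrt{\mathrm{KL}(q\|p)}\,\|g\|_{L^2(q)}+\mathrm{KL}(q\|p)\|g\|$ for every $g$.*

(d) *If all entries of the distribution $p^{\rm ref}$ are at least $p_{\min}$, then $|\mathrm{KL}(p\|p^{\rm ref})-\mathrm{KL}(q\|p^{\rm ref})|\le2\beta\sqrt{\mathrm{KL}(q\|p)}$.*

(e) *If all entries of $q$ are at least $e^{-B}$, then $\mathrm{KL}(p\|q)\le(9+4B)\mathrm{KL}(q\|p)$.*

## 3 THE GEOMETRY OF EXPERT REGULARIZATION

We first state the consequence of convexity that drives the analysis.

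**Lemma 2 (Cross-monotonicity).** *In a zero-sum cMG, $\langle r^{z'}-r^z,\lambda^{x',y}-\lambda^{x,y'}\rangle\ge0$ for all $z,z'$.*

An estimated kernel need not preserve this inequality. We therefore analyze the algorithm for any family $(r^z)$ that satisfies (R1) and the weaker condition
$$\langle r^{z'}-r^z,\lambda^{x',y}-\lambda^{x,y'}\rangle\ge-\frac{c\tau}H\|\lambda^{x',y}-\lambda^{x,y'}\|_1^2.\tag{R2}$$

**Definition 3.** A *logit equilibrium* at temperature $\sigma>0$ is a triple $(z,Q,V)$ such that
$$Q=r^z+\gamma PV,\quad V=Q[z]+\sigma h(z),\quad x_s\propto x_s^{\rm ref}e^{-Q_sy_s/\sigma},\quad y_s\propto y_s^{\rm ref}e^{Q_s^\top x_s/\sigma}.$$

For such a triple and all $x',y'$, substitution gives
$$\begin{aligned}Q[x',y]+\sigma h(x',y)-V&=\sigma\,k((x',y)\|z),\\Q[x,y']+\sigma h(x,y')-V&=-\sigma\,k((x,y')\|z).\end{aligned}\tag1$$
Thus $V(s)$ is the value of the regularized matrix game at $s$.

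**Lemma 3 (The equilibrium path).** *Assume (R1) and (R2). For each $\sigma\ge\tau$ there is a unique logit equilibrium $(z^\sigma,Q^\sigma,V^\sigma)$, and $\|V^\sigma\|\le\|Q^\sigma\|\le HL$. For $\sigma,\sigma'\ge\tau$,*
$$\|Q^\sigma-Q^{\sigma'}\|\le10\beta G|\sigma-\sigma'|.$$

Closeness to a logit equilibrium certifies a small gap. An error in the kernel enters only at second order.

**Lemma 4 (Gap bound).** *Consider a cMG satisfying Assumption 1. Let $\hat P$ be a kernel whose rows are within $\eta\ge0$ of those of $P$ in $\ell_1$. Let $(z^\star,Q^\star,V^\star)$ satisfy Definition 3 at temperature $\tau$, with the true pseudo-rewards and with $\hat P$ in place of $P$. Then, for every $z$,*
$$\mathrm{Gap}_\tau(z)\le200\beta^2H^4\kappa^2\tau\,\|k(z^\star\|z)\|+4H^4L^2\eta^2/\tau.$$

## 4 LOCAL CONVERGENCE OF SIMULTANEOUS UPDATES

Our method, *annealed piKL* (Ann-piKL), uses temperatures $\tau_0\ge\tau_1\ge\dots\ge\tau$, evaluation tolerances $0<\delta_t\le\tau_t$, and the rate $\alpha:=c/(H^2\kappa)$. It starts from $z_0=(x^{\rm ref},y^{\rm ref})$, $\bar Q_0=0$ and $\bar V_0=0$.

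**Critic.** Let $\mathcal Q_t(z)$ be the unique solution of
$$Q=r^z+\gamma P\big(\bar V_{t-1}+(Q-\bar Q_{t-1})[z]\big).\tag2$$
Equivalently, $\mathcal Q_t(z)-\bar Q_{t-1}$ is the ordinary action-value function of $z$ for the reward $r^z+\gamma P\bar V_{t-1}-\bar Q_{t-1}$. One *evaluation* thus consists of one pseudo-reward query and one policy evaluation, as does an exact policy gradient.

**Actors.** Let $\mathcal T_t(Q,z):=(x^+,y^+)$, where
$$x_s^+\propto x_{t-1,s}^{1-\alpha}(x_s^{\rm ref})^\alpha e^{-\alpha Q_sy_s/\tau_t},\qquad y_s^+\propto y_{t-1,s}^{1-\alpha}(y_s^{\rm ref})^\alpha e^{\alpha Q_s^\top x_s/\tau_t}.\tag3$$

**Step $t$ of Ann-piKL.** Let $z^{(0)}:=z_{t-1}$ and $m_t:=\lceil\log_2(32H^2\kappa\tau_t/\delta_t)\rceil$.

1. For $i=1,\dots,m_t$, obtain any $Q^{(i)}$ with $\|Q^{(i)}-\mathcal Q_t(z^{(i-1)})\|\le\delta_t$, and set $z^{(i)}:=\mathcal T_t(Q^{(i)},z^{(i-1)})$.
2. Set $z_t:=z^{(m_t)}$, $Q_t:=Q^{(m_t)}$, and
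$$\bar Q_t:=(1-\alpha)\bar Q_{t-1}+\alpha Q_t,\qquad\bar V_t:=(1-\alpha)\bar V_{t-1}+\alpha\big(Q_t[z_t]+\tau_th(z_t)\big).$$

We call step $t$ *$\zeta$-accurate* if two conditions hold:

- The vectors $Q_sy_s$ and $Q_s^\top x_s$ used in the last application of (3) are within $\zeta$ of $Q_{t,s}y_{t,s}$ and $Q_{t,s}^\top x_{t,s}$.
- $\|Q_t-r^{z_t}-\gamma Pv_t\|\le\zeta$, where $v_t:=\bar V_{t-1}+(Q_t-\bar Q_{t-1})[z_t]$.

For the analysis, extend the run to $t\le0$ by $z_t=z_0$, $\tau_t=\tau_0$, $Q_t=\bar Q_t=0$ and $\bar V_t=0$. These steps obey (3) and the averaging rules, and they are $L$-accurate.

**Lemma 5 (Inner loop).** *Assume (R1) and (R2). Let $\sigma=\tau_t$ and $\Delta\le c\sigma/H$. If $\|\bar Q_{t-1}-Q^\sigma\|\le2\Delta$ and $\|\bar V_{t-1}-V^\sigma\|\le3\Delta$, then step $t$ is $4\delta_t$-accurate.*

The next theorem is the core of the paper. If the critic stays near an equilibrium for long enough, its error contracts. Put $M:=4\tau_0(\beta+H\kappa)$.

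**Theorem 6 (Local contraction).** *Assume (R1) and (R2). Let $\sigma=\tau_t$, $0<\Delta\le c\sigma/H$ and $\zeta:=c\Delta/G$, and let $n\ge\frac4\alpha\log\frac M\zeta$ be an integer. Suppose that:*

(i) *every step $j<t$ is $\tau_j/2$-accurate and has $\|Q_j\|\le HL+\tau_j/2$;*

(ii) *every step $j\in[t-2n,t-1]$ is $\zeta$-accurate and has $\|Q_j-Q^\sigma\|\le\Delta$ and $\tau_j\le\sigma+\zeta/\beta$.*

*Then:*

(a) *$\|\bar Q_{t-1}-Q^\sigma\|\le2\Delta$, $\ \|\bar V_{t-1}-V^\sigma\|\le3\Delta$, and $\|k(z^\sigma\|z_{t-1})\|\le10\Delta^2/\sigma^2$.*

(b) *If step $t$ is also $\zeta$-accurate, then $\|Q_t-Q^\sigma\|\le\Delta/4$.*

## 5 COMPUTING AN EXPERT-REGULARIZED EQUILIBRIUM WITHOUT COVERAGE

At a high temperature, the initialization already satisfies the hypotheses of Theorem 6. Lemma 3 tells us how fast we can cool while preserving them. Define
$$\omega:=\frac{c^2}{HG},\qquad\tau_0:=\frac{2\kappa\tau}\omega,\qquad n_i:=\Big\lceil\frac4\alpha\log\frac{4^iM}{\omega\tau}\Big\rceil,\qquad\tau_t:=\max\Big\{\tau,\ \tau_0\Big(1+\frac\omega\beta\Big)^{-t/(2n_0)}\Big\}.$$
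Let $T_0$ be the first time with $\tau_t=\tau$. Let $I\ge0$ be the least integer with $16^I\ge\beta^2H^2\kappa^2\tau/\epsilon$. Use $\delta_t:=\omega\tau_t/8$ for $t<T_0$ and $\delta_t:=4^{-I}\omega\tau/8$ for $t\ge T_0$. Stop at $T:=T_0+2(I+1)n_I$.

**Theorem 7 (Main result).** *Consider a two-player zero-sum cMG satisfying Assumption 1, with full-support references and any initial distribution. For all $\tau,\epsilon>0$, the last iterate $z_T$ of Ann-piKL is an $\epsilon$-RNE. The total number of evaluations is*
$$O\Big(\beta H^4\kappa\Big(1+\frac{H\ell}\tau\Big)\iota^3+H^2\kappa\Big(\iota+\log\Big(1+\frac\tau\epsilon\Big)\Big)^3\Big),\qquad\iota:=\log(2\beta H\kappa),$$
*where the implied constant is absolute.*

*Remark 2.* The first term does not involve $\epsilon$, and neither term involves $|\mathcal S|$ or $\varrho$. For uniform references, $\beta=1+\log\max\{|\mathcal A|,|\mathcal B|\}$. When $\ell=0$, the bound has the $\widetilde O(1/\tau)$ dependence known for Markov games.

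Since $\mathrm{Gap}_0\le\mathrm{Gap}_\tau+2\beta\tau$, choosing $\tau=\epsilon/(4\beta)$ and accuracy $\epsilon/2$ gives the following.

**Corollary 8.** *With uniform references, Ann-piKL finds an $\epsilon$-NE in $\widetilde O(\beta^3H^5(1+(L+\ell)/\epsilon)^2)$ evaluations, for any initial distribution.*

The corresponding bound of Anonymous (2026, Corollary 10) is $\widetilde O(\epsilon^{-9})$, times a polynomial in the size of the game and $1/\varrho_{\min}$.

**From evaluations to samples.** We now adopt the sampling model of that paper. The kernel is unknown, trajectories start from $\varrho$, and an oracle returns the pseudo-reward $r^z$.

**Theorem 9.** *Suppose in addition that $\varrho_{\min}>0$, and let $p\in(0,1)$. Run Ann-piKL, with $2\ell$ in place of $\ell$, on the empirical kernel of*
$$N=O\left(\frac{|\mathcal A||\mathcal B|}{\varrho_{\min}}\Big(|\mathcal S|+\log\frac{|\mathcal S||\mathcal A||\mathcal B|}p\Big)\Big(\frac{H^4L^2}{\tau\epsilon}+\frac{H^{12}\kappa^2}{\varrho_{\min}^4}\Big)\right)$$
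*one-step trajectories with uniformly random actions. With probability at least $1-p$, the output is an $\epsilon$-RNE of the true game.*

For fixed game parameters and $\epsilon\le\tau\le1$, this is $O(1/(\tau\epsilon))$. That order is already necessary for regularized MDPs (Liu, 2026). For completeness, we verify it on a fixed-size instance in the present model.

**Proposition 10.** *Let $\tau\le1$ and $\epsilon\le\tau/2500$. An algorithm that finds an $\epsilon$-RNE with probability $3/4$ in every two-state Markov game with $\gamma=1/2$, $L=1$, at most two actions per player, and uniform $\varrho$ and references needs $\Omega(1/(\tau\epsilon))$ transitions.*

**Large state spaces.** Because Theorem 7 does not depend on $|\mathcal S|$, it can be combined with function approximation.

**Corollary 11.** *In the setting of Theorem 7, suppose that all arrays $Pv$ and $r^z$ lie in the span of $d_\varphi$ known features. Suppose that the pseudo-reward oracle is available and that rollouts can start from chosen triples $(s,a,b)$. Then Ann-piKL with Monte Carlo evaluation finds an $\epsilon$-RNE, with high probability, from*
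$$\widetilde O\big(d_\varphi^3\beta^2H^{15}\kappa^6(1+\kappa\tau/\epsilon)\big)$$
*rollouts of length $\widetilde O(H)$.*

## 6 CONCLUSION

Expert-regularized zero-sum cMGs can be solved in a number of policy evaluations that is polylogarithmic in the accuracy and independent of the state space and the initial distribution. The same analysis gives the optimal dependence of the sample size on $\tau$ and $\epsilon$ under full support, and it extends to linear features. We have not optimized the powers of $H$, and we do not know whether the $\tau^{-2}$ cost of annealing is necessary for a dimension-free method. Sample bounds that use neither coverage nor resets are also left open.

## REFERENCES

Anonymous. Expert-regularized equilibrium computation in two-player zero-sum convex Markov games. Submitted to ICLR 2027, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

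A. Barakat, I. Panageas, and A. Varvitsiotis. Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. arXiv:2602.12181, 2026.

S. Cen, Y. Wei, and Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*, 2021.

S. Cen, Y. Chi, S. S. Du, and L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. arXiv:2210.01050, 2022.

I. Gemp, A. Haupt, L. Marris, S. Liu, and G. Piliouras. Convex Markov games: A new frontier for multi-agent reinforcement learning. arXiv:2410.16600, 2024.

A. P. Jacob et al. Modeling strong and human-like gameplay with KL-regularized search. *ICML*, 2022.

F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, and G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.

M. Q. Lin, A. Magd, and S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.

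A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.

R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.

B. M. Moreno, M. Brégère, P. Gaillard, and N. Oudjane. Efficient model-based concave utility reinforcement learning through greedy mirror descent. arXiv:2311.18346, 2023.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

G. Neu, A. Jonsson, and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

M. A. Pollatschek and B. Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. *Management Science*, 1969.

S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. arXiv:2206.05825, 2022.

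C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.

Y. Zhang, C. Chen, and N. Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.

## A PROPERTIES OF EXPERT REGULARIZATION: PROOFS OF SECTIONS 2 AND 3

**Proof of Lemma 1.** (a) Pair the flow equation $d^z=(1-\gamma)\varrho+\gamma P^\top\lambda^z$ with $V$.

(b) The flow equation gives $\|d^z-d^{z'}\|_1\le\gamma\|\lambda^z-\lambda^{z'}\|_1$. Also $\|\lambda^z-\lambda^{z'}\|_1\le\|d^z-d^{z'}\|_1+\mathrm{dist}(z,z')$. These imply the first claim. For the second, stop the trajectory at an independent time $N$ with $\Pr(N\ge t)=\gamma^t$. By the chain rule, the KL divergence between the stopped trajectories under $z$ and $z'$ is $HK(z\|z')$. Their last triples have laws $\lambda^z$ and $\lambda^{z'}$, so data processing applies.

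The remaining parts use $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(q\|p)$.

(c) Write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and apply Cauchy–Schwarz.

(d) For $\theta\in[0,1]$, the vector $p_\theta:=((1-\theta)\sqrt q+\theta\sqrt p)^2$ has mass at most one. The derivative in $\theta$ of $\sum(p_\theta\log(p_\theta/p^{\rm ref})-p_\theta)$ has absolute value at most
$$2\|\sqrt p-\sqrt q\|_2\Big(\sum p_\theta\log^2(p_\theta/p^{\rm ref})\Big)^{1/2}.$$
Entries with $p_\theta\ge p^{\rm ref}$ contribute at most $(\beta-1)^2$ to the last sum. The others contribute at most $1$, since $u\log^2u\le1$ on $[0,1]$. The sum is thus at most $\beta^2$. Integrate over $\theta$.

(e) We have $\mathrm{KL}(p\|q)=\sum q(u\log u-u+1)$ with $u=p/q\le e^B$. For $u\le4$, the bracket is at most $(u-1)^2\le9(\sqrt u-1)^2$. For $u>4$, it is at most $Bu\le4B(\sqrt u-1)^2$. ∎

By Pinsker's inequality and part (d), for every array $u$,
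$$|u[z]-u[z']|\le2\|u\|\sqrt{k(z\|z')},\qquad|h(z)-h(z')|\le3\beta\sqrt{k(z\|z')}.\tag4$$
If only one player's policy differs, the constants improve to $\sqrt2$ and $2$.

**Proof of Lemma 2.** Convexity and concavity at $z$ give
$$U(x',y)-U(x,y')\ge\langle r^z,\lambda^{x',y}-\lambda^{x,y'}\rangle.$$
Exchange $z$ and $z'$, and add the two inequalities. ∎

**Proof of Lemma 3.** Given $z$, the first two equations of Definition 3 determine $(Q,V)$ continuously. The last two then define a continuous self-map of the set of profiles, and Brouwer's theorem gives a fixed point. Deviating to the references in (1) shows $\|V\|\le\|Q\|$. Hence $\|Q\|\le L+\gamma\|Q\|$, that is, $\|Q\|\le HL$.

Let $(z,Q,V)$ and $(z',Q',V')$ be logit equilibria at temperatures $\tau\le\sigma\le\sigma'$. Put $\pi_1:=(x',y)$, $\pi_2:=(x,y')$ and $R_i:=\langle d^{\pi_i},h(\pi_i)\rangle$. By Lemma 1(a) and (1),
$$\begin{aligned}\langle r^z,\lambda^{\pi_1}-\lambda^{\pi_2}\rangle+\sigma(R_1-R_2)&=\sigma\big(K(\pi_1\|z)+K(\pi_2\|z)\big),\\\langle r^{z'},\lambda^{\pi_2}-\lambda^{\pi_1}\rangle+\sigma'(R_2-R_1)&=\sigma'\big(K(\pi_1\|z')+K(\pi_2\|z')\big).\end{aligned}$$
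The four divergences sum to $J:=K(\pi_1\|\pi_2)+K(\pi_2\|\pi_1)$. Lemma 1(b) and Pinsker's inequality give $\|\lambda^{\pi_1}-\lambda^{\pi_2}\|_1^2\le2HJ$. Adding the two identities and using (R2), we obtain
$$(1-2c)\sigma J\le(\sigma'-\sigma)|R_1-R_2|.$$
By (4), $|R_1-R_2|\le3\beta\sqrt J+\beta\sqrt{2HJ}\le4.5\beta\sqrt{HJ}$. Thus $\sqrt J\le5\beta\sqrt H(\sigma'-\sigma)/\tau$. Comparing both $z$ and $z'$ with $\pi_1$ yields
$$\|\lambda^z-\lambda^{z'}\|_1\le\sqrt{2HK(\pi_1\|z)}+\sqrt{2HK(\pi_1\|z')}\le2\sqrt{HJ}\le10\beta H(\sigma'-\sigma)/\tau.$$
The value of a zero-sum game changes by at most the largest change in its payoff function. Hence $\|V-V'\|\le\|Q-Q'\|+\beta(\sigma'-\sigma)$, and
$$\|Q-Q'\|\le H\big(\ell\|\lambda^z-\lambda^{z'}\|_1+\beta(\sigma'-\sigma)\big)\le10\beta G(\sigma'-\sigma).$$
If $\sigma=\sigma'$, then $Q=Q'$. Each regularized matrix game has a unique saddle point, so $z=z'$ and $V=V'$. ∎

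**Proof of Lemma 4.** Put $\bar k:=\|k(z^\star\|z)\|$. Let $Q=r^z+\gamma PV$ and $V=Q[z]+\tau h(z)$. As in the preceding proof, $\|V^\star\|\le\|Q^\star\|\le HL$. By (R1), Lemma 1(b) and (4),
$$\begin{aligned}\|Q-Q^\star\|&\le2H\ell\sqrt{\bar k}+HL\eta+\gamma\|V-V^\star\|,\\\|V-V^\star\|&\le\|Q-Q^\star\|+(2HL+3\beta\tau)\sqrt{\bar k}.\end{aligned}$$
Consequently $g_s:=Q_sy_s-Q^\star_sy^\star_s$ satisfies
$$\|g_s\|\le5\beta H^2\kappa\tau\sqrt{\bar k}+H^2L\eta.$$
For any $x'$, convexity and Lemma 1(a) give
$$U^\tau(z)-U^\tau(x',y)\le\big\langle d^{x',y},\ Q[z]+\tau h(z)-Q[x',y]-\tau h(x',y)\big\rangle.$$
Up to a term independent of $x'$, the value of $Q[x',y]+\tau h(x',y)$ at $s$ is
$$\langle g_s,x'_s-x^\star_s\rangle+\tau\mathrm{KL}(x'_s\|x^\star_s).$$
By Pinsker's inequality, this lies between $-\|g_s\|^2/(2\tau)$ and $2\tau\mathrm{KL}(x'_s\|x^\star_s)+\|g_s\|^2/(2\tau)$. Use the upper bound at $x$ and the lower bound at $x'$. The minimizer's gain from deviating is then at most
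$$\max_s\big\{2\tau\mathrm{KL}(x_s\|x^\star_s)+\|g_s\|^2/\tau\big\}.$$
The entries of $x^\star$ are at least $e^{-\beta-2H\kappa}$, so Lemma 1(e) gives $\mathrm{KL}(x_s\|x_s^\star)\le21\beta H\kappa\bar k$. The gain is therefore at most $92\beta^2H^4\kappa^2\tau\bar k+2H^4L^2\eta^2/\tau$. The same bound holds for the maximizer. ∎

## B LOCAL CONVERGENCE: PROOFS OF SECTION 4

We repeatedly use that $\sigma+L+\ell\le\kappa\sigma$ for $\sigma\ge\tau$.

### B.1 The Inner Loop

**Proof of Lemma 5.** Since $Q^\sigma-\gamma PV^\sigma=r^{z^\sigma}$, the reward $r^z+\gamma P\bar V_{t-1}-\bar Q_{t-1}$ has norm at most $2L+5\Delta$. Hence, for every $z$,
$$\|\mathcal Q_t(z)-\bar Q_{t-1}\|\le2H(L+\sigma),\qquad\|\mathcal Q_t(z)\|\le3H\kappa\sigma.$$
Subtracting the equations (2) for $z$ and $z'$ gives
$$\|\mathcal Q_t(z)-\mathcal Q_t(z')\|\le H\big(H\ell+2H(L+\sigma)\big)\mathrm{dist}(z,z')\le2H^2\kappa\sigma\,\mathrm{dist}(z,z').$$
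Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. The map $z\mapsto\mathcal T_t(\mathcal Q_t(z),z)$ therefore has Lipschitz constant at most $(2\alpha/\sigma)\cdot5H^2\kappa\sigma=10c<1/2$.

An evaluation error moves the output of this map by at most $2\alpha\delta_t/\sigma$. Since $\mathrm{dist}\le4$,
$$\rho:=\mathrm{dist}(z^{(m_t)},z^{(m_t-1)})\le8\cdot2^{-m_t}+8\alpha\delta_t/\sigma.$$
Thus $4H^2\kappa\sigma\rho\le2\delta_t$. The error in the actors' vectors is at most $\|Q_t\|\rho\le2\delta_t$. The residual of $Q_t$ in (2) at $z_t$ is at most
$$2\|Q_t-\mathcal Q_t(z_t)\|\le2\delta_t+4H^2\kappa\sigma\rho\le4\delta_t.\qquad∎$$

### B.2 Contraction of the Critic

**Proof of Theorem 6.** Write $(z^\star,Q^\star,V^\star)$ for the logit equilibrium at temperature $\sigma$. Let $d^\star:=d^{z^\star}$ and let $\|\cdot\|_\star$ be the $L^2(d^\star)$ seminorm. Define
$$D_j:=Q_j-Q^\star,\qquad k_j:=k(z^\star\|z_j),\qquad K_j:=\langle d^\star,k_j\rangle.$$
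We use the following functions of the state:
$$\phi_j^x:=\tau_j\mathrm{KL}(x^\star\|x_j),\qquad\phi_j^y:=\tau_j\mathrm{KL}(y^\star\|y_j),\qquad\phi_j:=\phi_j^x+\phi_j^y,$$
$$e_j:=\bar V_j-\bar Q_j[z^\star]-\sigma h(z^\star),\qquad E_j:=\max\{\phi_j^x+e_j,\ \phi_j^y-e_j\}.$$
They satisfy $|e_j|\le E_j$ and $\sigma k_j\le\phi_j\le2E_j$.

*Step 0: crude bounds.* Let $j<t$. Up to an additive constant, $\log(x_{j,s}/x_s^{\rm ref})$ is a weighted average of vectors of norm at most $1+HL/\tau\le H\kappa$, by (3) and (i). All entries of $x_j$, and likewise of $y_j$, are therefore at least $e^{-\beta-2H\kappa}$. Also $\|\bar Q_j\|\le H\kappa\tau_0$ and $\|\bar V_j\|\le(H\kappa+\beta)\tau_0$. It follows that
$$\|E_j\|\le M,\qquad\|\bar Q_j-Q^\star\|\le M.$$
The choice of $n$ gives $e^{-\alpha n/2}\le\zeta^2/M^2$, and $M\ge\sigma\ge\Delta$.

*Step 1: one-step inequalities.* Consider a $\zeta$-accurate step $j\in[t-2n,t]$. Fix a state, and let $p$ be the vector used in the minimizer's last update. Take logarithms in (3) and pair with $x_j-x^\star$. Dropping the term $-(1-\alpha)\tau_j\mathrm{KL}(x_j\|x_{j-1})$ and using $\tau_j\le\tau_{j-1}$ gives
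$$\alpha\big(\langle p,x_j-x^\star\rangle+\tau_jh(z_j)-\tau_jh(x^\star,y_j)\big)\le(1-\alpha)\phi^x_{j-1}-\phi_j^x.$$
Let $f_j(z):=Q_j[z]+\tau_jh(z)$ and $\theta_j:=f_j(z_j)-f_j(z^\star)$. By accuracy, the bracket is at least $f_j(z_j)-f_j(x^\star,y_j)-\zeta\sqrt{2k_j}$. By (1), Lemma 1(d) and $0\le\tau_j-\sigma\le\zeta/\beta$,
$$f_j(x^\star,y_j)-f_j(z^\star)\le D_j[x^\star,y_j]-D_j[z^\star]+2\zeta\sqrt{k_j}.$$
Combining these bounds, and arguing symmetrically for the maximizer, we obtain
$$\begin{aligned}\phi_j^x&\le(1-\alpha)\phi^x_{j-1}+\alpha\big(-\theta_j+D_j[x^\star,y_j]-D_j[z^\star]+4\zeta\sqrt{k_j}\big),\\\phi_j^y&\le(1-\alpha)\phi^y_{j-1}+\alpha\big(\theta_j+D_j[z^\star]-D_j[x_j,y^\star]+4\zeta\sqrt{k_j}\big).\end{aligned}$$
Their sum is
$$\phi_j\le(1-\alpha)\phi_{j-1}+\alpha\big(D_j[x^\star,y_j]-D_j[x_j,y^\star]+8\zeta\sqrt{k_j}\big).\tag5$$
The averaging rules give
$$e_j=(1-\alpha)e_{j-1}+\alpha\big(\theta_j+(\tau_j-\sigma)h(z^\star)\big).$$
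Hence $\theta_j$ cancels in both $\phi_j^x+e_j$ and $\phi_j^y-e_j$. For $j<t$ we have $\|D_j\|\le\Delta$, and $\sqrt2\Delta+4\zeta\le2\Delta$, so
$$E_j\le(1-\alpha)E_{j-1}+\alpha\big(2\Delta\sqrt{k_j}+\zeta\big).\tag6$$

*Step 2: bounds at every state.* For $t-2n\le j<t$, the bracket in (5) is at most $3\Delta\sqrt{k_j}\le\phi_j/2+4.5\Delta^2/\sigma$. The bracket in (6) is at most $E_j/2+4\Delta^2/\sigma+\zeta$.

If a nonnegative sequence satisfies $a_j\le(1-\alpha)a_{j-1}+\alpha(a_j/2+B)$ with $B\ge0$, then $a_j-2B\le\frac{1-\alpha}{1-\alpha/2}(a_{j-1}-2B)$. Thus $a_{j+i}\le2B+e^{-\alpha i/2}a_j$. Apply this from time $t-2n-1$, using Step 0. For $t-n-1\le j\le t-1$ we get
$$\|\phi_j\|\le\frac{10\Delta^2}\sigma,\qquad\|E_j\|\le\frac{8\Delta^2}\sigma+3\zeta\le\frac{11c\Delta}H,\qquad\|\bar Q_j-Q^\star\|\le2\Delta.\tag7$$
The last bound follows directly from the averaging rule. Since $\bar V_j-V^\star=e_j+(\bar Q_j-Q^\star)[z^\star]$, part (a) follows.

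For an accurate step $j\in[t-n,t]$, put $w_j:=v_j-V^\star$ and $u_j:=D_j-\gamma Pw_j$. Accuracy says that
$$\|u_j-(r^{z_j}-r^{z^\star})\|\le\zeta.\tag8$$
Expanding the definition of $v_j$ gives $w_j=D_j[z_j]+\xi_j$, where
$$\xi_j:=e_{j-1}+(Q^\star-\bar Q_{j-1})[z_j]-(Q^\star-\bar Q_{j-1})[z^\star].$$
By (4) and (7),
$$|\xi_j|\le E_{j-1}+4\Delta\sqrt{k_j}.\tag9$$

*Step 3: a sharper bound under $d^\star$.* Let $t-n\le j<t$. Put $\pi_1:=(x_j,y^\star)$, $\pi_2:=(x^\star,y_j)$ and $g_i:=D_j[\pi_i]-w_j$. By (9), $|g_i|\le E_{j-1}+6\Delta\sqrt{k_j}$. Together with (7), this gives
$$\|g_i\|\le\Delta,\qquad\|g_i\|_\star\le\|E_{j-1}\|_\star+6\Delta\sqrt{K_j}.$$
We have $K(z^\star\|\pi_1)+K(z^\star\|\pi_2)=K_j$, so $\|\lambda^{\pi_1}-\lambda^{\pi_2}\|_1\le2\sqrt{HK_j}$. Apply Lemma 1(a) to $D_j=u_j+\gamma Pw_j$, and then use (8) and (R2):
$$\langle d^{\pi_1},g_1\rangle-\langle d^{\pi_2},g_2\rangle=\langle u_j,\lambda^{\pi_1}-\lambda^{\pi_2}\rangle\ge-4c\sigma K_j-2\zeta\sqrt{HK_j}.$$
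By Lemma 1(b) and (c),
$$\sum_{i=1}^2|\langle d^{\pi_i}-d^\star,g_i\rangle|\le3\sqrt{HK_j}\big(\|E_{j-1}\|_\star+6\Delta\sqrt{K_j}\big)+H\Delta K_j.$$
The bracket in (5) equals $g_2-g_1+8\zeta\sqrt{k_j}$. By the last two displays and $H\Delta\le c\sigma$, its $d^\star$-average is at most
$$3\sqrt{HK_j}\|E_{j-1}\|_\star+23c\sigma K_j+10\zeta\sqrt{HK_j}\ \le\ 0.4\sigma K_j+\frac{18H}\sigma\|E_{j-1}\|_\star^2+\frac{100H\zeta^2}\sigma.$$
Set $\Phi_j:=\tau_jK_j$ and $\Psi_j:=36H\|E_j\|_\star^2/\sigma$. We have shown that
$$\Phi_j\le(1-\alpha)\Phi_{j-1}+\alpha\big(0.4\Phi_j+\tfrac12\Psi_{j-1}+100H\zeta^2/\sigma\big).$$
Next, square (6), use convexity of the square, and average under $d^\star$. Since $288H\Delta^2/\sigma\le0.1\sigma$,
$$\Psi_j\le(1-\alpha)\Psi_{j-1}+\alpha\big(0.1\Phi_j+72H\zeta^2/\sigma\big).$$
Add these two inequalities and use $1-\alpha\le(1-\alpha/2)^2$. The quantity $\Lambda_j:=(1-\alpha/2)\Phi_j+\Psi_j$ then satisfies
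$$\Lambda_j\le(1-\alpha/2)\Lambda_{j-1}+172\alpha H\zeta^2/\sigma.$$
By (7), $\Lambda_{t-n-1}\le11\Delta^2/\sigma$. After $n$ steps, $\Lambda_{t-1}\le(344H+11)\zeta^2/\sigma$. Therefore
$$\Phi_{t-1}\le400H\zeta^2/\sigma.\tag{10}$$

*Step 4: the new critic.* Suppose step $t$ is $\zeta$-accurate. No bound on $\|D_t\|$ is assumed. Put $\rho:=\alpha(2\|D_t\|+\Delta)/\sigma$. By (5), $k_t\le\phi_{t-1}/\sigma+\rho\sqrt{k_t}$, and so $\sqrt{k_t}\le\sqrt{\phi_{t-1}/\sigma}+\rho$. With (7) and (10), this gives
$$\|\sqrt{k_t}\|\le4\Delta/\sigma+\rho,\qquad\sqrt{K_t}\le20\sqrt H\zeta/\sigma+\rho.$$
The identity $D_t=u_t+\gamma P(D_t[z_t]+\xi_t)$ implies $\|D_t\|\le H(\|u_t\|+\|\xi_t\|)$. By (8), (R1) and Lemma 1(b), $\|u_t\|\le\ell\sqrt{2HK_t}+\zeta$. Using (7) and (9),
$$\begin{aligned}\|D_t\|&\le\Big(\frac{29H^2\ell}\sigma+H\Big)\zeta+11c\Delta+\frac{16H\Delta^2}\sigma+\big(\sqrt2H^{3/2}\ell+4H\Delta\big)\rho\\&\le29G\zeta+27c\Delta+2H^2\kappa\sigma\rho\\&=58c\Delta+4c\|D_t\|.\end{aligned}$$
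Since $c=10^{-3}$, we conclude that $\|D_t\|\le\Delta/4$. ∎

## C GLOBAL CONVERGENCE: PROOF OF THEOREM 7

Until Lemma 4 is invoked, the argument uses only (R1) and (R2).

*Following the path.* We prove by induction that, for every integer $t$,
$$\text{step }t\text{ is }4\delta_t\text{-accurate}\qquad\text{and}\qquad\|Q_t-Q^{\tau_t}\|\le\frac{c\tau_t}{4H}.\tag{11}$$
For $t\le0$, we have $4\delta_t=\omega\tau_0/2\ge L$. Also $\|Q^{\tau_0}\|\le HL\le c^2\tau_0/(2G)\le c\tau_0/(4H)$. So (11) holds.

Let $t\ge1$, and assume (11) at all earlier times. Take $\sigma=\tau_t$, $\Delta=c\sigma/H$ and $n=n_0$ in Theorem 6, so that $\zeta=\omega\sigma$. Hypothesis (i) follows from (11) and Lemma 3. For $t-2n\le j<t$, the schedule gives
$$\tau_j\le(1+\omega/\beta)\sigma=\sigma+\zeta/\beta\le2\sigma.$$
Hence $4\delta_j\le\zeta$. By (11) and Lemma 3,
$$\|Q_j-Q^\sigma\|\le\Delta/2+10G\zeta\le\Delta.$$
This verifies (ii). By Theorem 6(a) and Lemma 5, step $t$ is $4\delta_t$-accurate. Since $4\delta_t\le\zeta$, Theorem 6(b) completes the induction.

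*Converging at the target temperature.* For $0\le i\le I$, put $\Delta_i:=4^{-i}c\tau/H$. By (11), every step $t\ge T_0$ is $c\Delta_I/G$-accurate. Repeated application of Theorem 6(b), with $\sigma=\tau$ and $n=n_I$, gives
$$\|Q_t-Q^\tau\|\le\Delta_i\qquad\text{for all }t\ge T_0+2in_I.$$
Theorem 6(a), at time $T+1$ with $\Delta=\Delta_I$, now yields
$$\|k(z^\tau\|z_T)\|\le10c^2\,16^{-I}/H^2.\tag{12}$$
By Lemma 4 with $\eta=0$ and the choice of $I$, $\mathrm{Gap}_\tau(z_T)\le2000c^2\epsilon\le\epsilon/2$.

*Counting evaluations.* We have $\log(\tau_0/\tau)=O(\iota)$ and $n_0=O(H^2\kappa\iota)$. Therefore
$$T_0=O(n_0\beta\iota/\omega)=O(\beta H^3\kappa G\iota^2),$$
and each step before $T_0$ uses $O(\iota)$ evaluations. Put $\iota_\epsilon:=\iota+\log(1+\tau/\epsilon)$. The remaining phase has $O((I+1)n_I)=O(H^2\kappa\iota_\epsilon^2)$ steps, each using $O(\iota_\epsilon)$ evaluations. ∎

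## D SAMPLE COMPLEXITY: REMAINING PROOFS OF SECTION 5

**Proof of Theorem 9.** Set
$$\eta:=\min\Big\{\frac{c\varrho_{\min}^2}{32H^6\kappa},\ \frac{\sqrt{\tau\epsilon/8}}{H^2L}\Big\}.$$
Each sample hits a given triple with probability at least $\varrho_{\min}/(|\mathcal A||\mathcal B|)$. By Jensen's and McDiarmid's inequalities, $N_0$ samples estimate one row of $P$ to $\ell_1$ error $\sqrt{|\mathcal S|/N_0}+\sqrt{2\log(1/p')/N_0}$ with probability at least $1-p'$. A Chernoff bound on the counts and a union bound show that, with probability at least $1-p$, every row of the empirical kernel $\hat P$ has error at most $\eta$.

We work on this event and mark quantities computed under $\hat P$ with hats. We must verify (R1) and (R2) for the true pseudo-rewards and the estimated occupancies.

Take an array $u$ with $\|u\|\le1$, and let $q=u+\gamma P(q[z])$. By Lemma 1(a),
$$\langle u,\lambda^{z'}-\lambda^z\rangle=\langle d^{z'},q[z']-q[z]\rangle,$$
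and the same identity holds with hats. The Bellman and flow equations give $\|\hat q\|\le H$, $\|\hat q-q\|\le H^2\eta$ and $\|\hat d^{z'}-d^{z'}\|_1\le H\eta$. Subtracting the two identities and maximizing over $u$ yields
$$\|(\hat\lambda^{z'}-\hat\lambda^z)-(\lambda^{z'}-\lambda^z)\|_1\le2H^2\eta\,\mathrm{dist}(z,z').\tag{13}$$
At each state, $\hat d^z(s)\|x_s\otimes y_s-x'_s\otimes y'_s\|_1\le2\|\hat\lambda^z-\hat\lambda^{z'}\|_1$ and $\hat d^z(s)\ge\varrho_{\min}/H$. Hence
$$\mathrm{dist}(z,z')\le\frac{4H}{\varrho_{\min}}\|\hat\lambda^z-\hat\lambda^{z'}\|_1.\tag{14}$$
Together, (13) and (14) give $\|\lambda^z-\lambda^{z'}\|_1\le2\|\hat\lambda^z-\hat\lambda^{z'}\|_1$. So (R1) holds under $\hat P$ with constant $2\ell$.

The crossed profiles $\pi_1=(x',y)$ and $\pi_2=(x,y')$ satisfy $\mathrm{dist}(\pi_1,\pi_2)=\mathrm{dist}(z,z')$. By Lemma 2, Lemma 1(b), (13) and (14),
$$\langle r^{z'}-r^z,\hat\lambda^{\pi_1}-\hat\lambda^{\pi_2}\rangle\ge-2\ell H^3\eta\,\mathrm{dist}(z,z')^2\ge-\frac{32\ell H^5\eta}{\varrho_{\min}^2}\|\hat\lambda^{\pi_1}-\hat\lambda^{\pi_2}\|_1^2.$$
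The choice of $\eta$ gives (R2). Thus (12) holds for the logit equilibrium under $\hat P$. Lemma 4 then bounds the true gap by $\epsilon/2+4H^4L^2\eta^2/\tau\le\epsilon$. ∎

**Proof of Proposition 10.** Let $\mathcal S=\{0,1\}$, with cost $s$ in state $s$. The maximizer has one action, and the minimizer has actions $a\in\{\pm1\}$. From either state, the next state is $1$ with probability $1/2+\theta a\eta$. Here $\theta\in\{\pm1\}$ is unknown and $\eta:=12\sqrt{\tau\epsilon}\le0.24\tau$. The pseudo-reward does not depend on $\theta$.

The logit equilibrium has $V(1)-V(0)=1$ and plays $x^\theta(a)\propto e^{-\theta a\eta/(2\tau)}$ in both states. Thus
$$|x^\theta(+1)-\tfrac12|=\tfrac12\tanh\big(\eta/(2\tau)\big)\ge\eta/(8\tau).$$
By Lemma 1(a) and (1), $\mathrm{Gap}_\tau(x)=\tau\sum_sd^x(s)\mathrm{KL}(x_s\|x^\theta)$, and $d^x(0)\ge1/4$. Suppose the probability of $+1$ at state $0$ is not on the same side of $1/2$ as $x^\theta(+1)$. Then Pinsker's inequality gives $\mathrm{Gap}_\tau(x)\ge\eta^2/(128\tau)>\epsilon$. An $\epsilon$-RNE therefore identifies $\theta$.

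Each transition adds at most $4\eta^2/(1/4-\eta^2)\le22\eta^2$ to the KL divergence between the two laws of the observations. Identification with probability $3/4$ requires divergence at least $1/2$. Hence at least $1/(44\eta^2)=\Omega(1/(\tau\epsilon))$ transitions are needed. ∎

**Proof of Corollary 11.** We may assume that the features are linearly independent. Choose $d_\varphi$ triples whose feature vectors have the largest absolute determinant. By Cramer's rule, every feature vector is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch & Kleinberg (2008).

By (2), $\mathcal Q_t(z)$ lies in the feature span. Estimating it to accuracy $\delta_t/d_\varphi$ at the chosen triples and interpolating therefore gives accuracy $\delta_t$ everywhere. At a chosen triple, $\mathcal Q_t(z)-\bar Q_{t-1}$ is the expectation, over a rollout of $z$, of
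$$\sum_{i\ge0}\gamma^i\big((r^z-\bar Q_{t-1})(s_i,a_i,b_i)+\gamma\bar V_{t-1}(s_{i+1})\big).$$
As long as all earlier evaluations meet their tolerances, Theorem 6(a) bounds each bracket by $O(H\kappa\tau_t)$. Truncate the sum after $\widetilde O(H)$ terms, and apply Hoeffding's inequality conditionally on the past. With a union bound over evaluations, $\widetilde O(d_\varphi^3H^4\kappa^2\tau_t^2/\delta_t^2)$ rollouts per evaluation suffice.

Recall that $1/\omega=O(H^3\kappa)$. The $\widetilde O(\beta H^5\kappa^2)$ evaluations before $T_0$ each cost $\widetilde O(d_\varphi^3H^{10}\kappa^4)$ rollouts. The remaining $\widetilde O(H^2\kappa)$ evaluations each cost more by a factor of $16^I=O(1+\beta^2H^2\kappa^2\tau/\epsilon)$. Summing gives the stated bound.

No table over $\mathcal S$ is needed. Given the stored feature coefficients of the critics, the policies and $\bar V_t$ at any visited state can be recomputed by replaying the updates at that state. ∎
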